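\documentclass[]{revtex4-1}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cd}{c_{\mathrm{det}}}
\newcommand{\Pin}{P_{\mathrm{in}}}
\newcommand{\Pout}{P_{\mathrm{out}}}
\begin{document}

\title{Learning the Number of Groups and the Weight Distributions\\ in Sparse Weighted Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
When each item is compared with only a few others, even the best partition may be barely better than a random guess, and it is unclear whether the data determine the number of groups. We study this question for general weighted block models of constant average degree, assuming that the log-likelihood ratios of the weights are square integrable. Suppose that an observer who knows the model can tell each pair of groups apart better than chance, even after a small fraction of the nodes is removed. We prove that every block model with fewer groups is then at extensive relative entropy from the true one. Moreover, a penalized Potts free energy, whose only input is the network, consistently returns the number of groups, their sizes and all weight distributions. This estimator is not computationally efficient. In the symmetric mixture model, the threshold for counting the groups therefore equals the information-theoretic threshold for detecting them. For fixed Gaussian weights and a large number $q$ of groups, it is $O(q\log q)$ measurements per item, whereas non-backtracking eigenvalues need order $q^2$. For Gaussian weights and every $q$, we also prove that the Potts measure at the spin-glass temperature, with a normalized mean-field term, is correlated with the planted partition everywhere above the Kesten--Stigum threshold.
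\end{abstract}

\maketitle

\section{Introduction}

A clustering method has to decide how many groups the data contain. If the similarity graph is dense, one can classify almost every item correctly and read the model off the partition. If the average degree is constant, this is impossible. Every method misclassifies a positive fraction of the nodes, and near the detectability threshold the partition can consist almost entirely of noise.

Shi, Liu and Zhang~\cite{SLZ}, building on~\cite{ZM,Redemption}, proposed a non-parametric approach to this regime. They treat the weights as the couplings of a Potts model, run belief propagation at the spin-glass temperature, and choose the number of groups from the retrieval weight. Their aim is to decide whether there are significant clusters, and how many, down to the limit of detectability and without knowing the weight distributions. Their evidence is a stability calculation and numerical experiments. Related criteria use the free energy~\cite{Decelle} or the description length~\cite{Peixoto} of a generative model.

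The rigorous results closest to this aim are of three kinds. First, when the degrees diverge, penalized likelihoods select the right number of groups~\cite{WB,CL}, the parameters can be learned~\cite{ASlearn}, and clustering can adapt to unknown weight densities~\cite{XJL}. Second, at constant degree, cycle counts learn the symmetric model~\cite{MNS,AS}, and the non-backtracking spectrum reveals the eigenvalues of the model that satisfy the Kesten--Stigum condition~\cite{BLM,SM}. Groups can, however, be detectable far below that condition~\cite{AS,BMNN}. Third, Mossel, Sly and Sohn~\cite{MSS} proved that, away from the critical point, weak recovery is equivalent to distinguishing the network from one \emph{without} groups. This does not compare two models that both have groups. The question of when a general sparse block model can be learned, even with unlimited computation, is listed as open in Abbe's survey~\cite{Abbe}.

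We show that the ability to tell the groups apart is enough. Under an integrability condition on the weights, suppose that $r$ of the $q$ groups are pairwise distinguishable from some fraction $u<1$ of the nodes. Then all block models with fewer than $r$ groups can be rejected with exponentially small error (Theorem~\ref{thm:sep}). A penalized free energy selects a number $\hat q$ with $r\le\hat q\le q$, and learns the whole model when $r=q$ (Theorem~\ref{thm:select}). No symmetry, rank condition, smoothness of the weight distributions or formula for the threshold is needed. For the mixture model used in~\cite{SLZ} the result is sharp (Theorem~\ref{thm:sharp}). For its Gaussian version we also justify the choice of temperature in~\cite{SLZ}, at the level of a suitably normalized Gibbs measure (Theorem~\ref{thm:beta}).

The main obstacle is that different pairs of groups might be distinguishable on different samples. Each sample could then reveal only a coarse split, which a smaller model would explain equally well. We show that a subexponential list of posterior samples separates all distinguishable pairs at once. Seen from held-out nodes, such a sample turns the network into a mixture of Poisson vectors, whose components can be counted. The use of held-out nodes is in the spirit of network cross-validation~\cite{ChenLei}, and the identifiability of Poisson mixtures is classical~\cite{Teicher}. Upgrading a weak estimate by concentration is an idea familiar from~\cite{Frieze}, and the passage from tests to penalized likelihood follows~\cite{Schwartz,BC}.

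Section~\ref{sec:method} defines the model and the estimator and proves the general theorems. Section~\ref{sec:app} treats the mixture model, and Sec.~\ref{sec:con} discusses what remains open. Two auxiliary estimates are derived in the appendices.

\section{Method}\label{sec:method}

A \emph{model} $\theta$ with $q$ groups consists of a probability vector $\pi$ with positive entries and finite measures $\Lambda_{ab}=\Lambda_{ba}$ on $\R$, for $a,b\in\{1,\dots,q\}$. The labels $t^*_1,\dots,t^*_n$ are independent with law $\pi$. Given the labels, the weights of the edges between $i<j$ form a Poisson process of intensity $\Lambda_{t_i^*t_j^*}/n$, independently over pairs. We write $P_\theta$ for the law of the weighted graph $G$, and $G_m$ for its restriction to the first $m$ nodes. The true model is fixed as $n\to\infty$, and ``w.h.p.'' means with probability tending to one.

The Poisson convention is a convenience. Given the labels, $G$ has no multiple edges with probability bounded away from zero. Conditioned on this, it is within $o(1)$ in total variation of the usual model with Bernoulli edges. Events that hold w.h.p.\ here therefore hold w.h.p.\ in that model too.

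Put $\nu=\sum_{a,b}\Lambda_{ab}$ and $\kappa_{ab}=d\Lambda_{ab}/d\nu$. Our assumption on the true model is
\begin{equation}\tag{A}
\int(\log\kappa_{ab})^2\,d\nu<\infty\qquad\text{for all }a,b.
\end{equation}
It holds for the Gaussian mixtures of~\cite{SLZ} and for unweighted block models with positive entries. We fix versions of the densities with $0<\kappa_{ab}\le1$ everywhere. The posterior given $G_m$ is the Potts measure
\begin{equation}\label{eq:post}
\mu(t)\propto\prod_{i\le m}\pi_{t_i}\prod_{(ij,\omega)\in G_m}\kappa_{t_it_j}(\omega)\;
\exp\Big(-\frac1n\sum_{i<j\le m}\Lambda_{t_it_j}(\R)\Big).
\end{equation}
Constants $C$ may depend on $\theta$ and may change from line to line. We use the following bound, derived in Appendix~\ref{app:var}.

\begin{lemma}\label{lem:var}
Let $F(t^*,G)$ change by at most $C$ when one label is changed with $G$ fixed, and by at most $\zeta(\omega)$ when an edge of weight $\omega$ is added. If $\int\zeta^2d\nu<\infty$, then $\operatorname{Var}F=O(n)$.
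\end{lemma}

\subsection{Statistically significant groups}

Let $f_{ab}=\mathbf 1_a/\pi_a-\mathbf 1_b/\pi_b$. We call two groups $a\neq b$ \emph{distinguishable} if, for some $u<1$ and $m=\lfloor un\rfloor$, one can compute from $G_m$ a set $S\subset\{1,\dots,m\}$ such that
\begin{equation}\label{eq:dist}
\liminf_{n\to\infty}\ \E\Big|\frac1n\sum_{i\in S}f_{ab}(t_i^*)\Big|>0.
\end{equation}
The computation may use $\theta$, independent randomness and unlimited time, and may differ from pair to pair. This is weak recovery in the sense of~\cite{AS}, for one pair and in expectation. Passing to $G_m$ multiplies the degrees by $u$, so the condition $u<1$ asks that weak recovery survive an arbitrarily small loss of density.

Let $\mathcal B$ be a finite Borel partition of $\R$. For two models with $q$ groups, let $d_{\mathcal B}(\theta,\theta')$ be the minimum, over relabelings of the groups, of
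\[
\max_a|\pi_a-\pi'_a|+\max_{a,b}\max_{B\in\mathcal B}|\Lambda_{ab}(B)-\Lambda'_{ab}(B)|.
\]

\begin{theorem}\label{thm:sep}
Let $\theta$ satisfy {\rm(A)} and have $q$ groups, of which $r$ are pairwise distinguishable. Fix $\mathcal B$ and $\epsilon_0>0$. Call a model $\theta'$ \emph{wrong} if it has fewer than $r$ groups. If $r=q$, also call it wrong when it has $q$ groups and $d_{\mathcal B}(\theta,\theta')\ge\epsilon_0$. There are $\delta>0$ and events $T_n$, depending on $G$ and independent randomness, such that
\[
P_\theta(T_n)\to1,\qquad \sup_{\theta'\ \mathrm{wrong}}P_{\theta'}(T_n)\le e^{-\delta n}\quad\text{for large }n.
\]
In particular, $D(P_\theta\Vert P_{\theta'})\ge(\delta-o(1))n$ uniformly over wrong models.
\end{theorem}

Here $D$ is relative entropy. The competing models need not satisfy (A), may have arbitrarily small groups and arbitrarily large degrees, and may depend on $n$.

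\subsection{Selecting the number of groups}

Let $\mathcal B_j$ consist of $(-\infty,-j)$, $[j,\infty)$ and the dyadic intervals of length $2^{-j}$ in between. Bin the weights with the finest $\mathcal B_j$ that has at most $n^{1/4}$ cells, and let $B(\omega)$ be the bin of $\omega$. The \emph{candidates} $\Theta_n(k)$ are the $k$-group models of the binned graph in which all $\pi'_a$ and $\Lambda'_{ab}(B)$ are positive multiples of $1/n$, not exceeding $n$. The partition function
\begin{equation}
Z(\theta')=\sum_t\prod_i\pi'_{t_i}\prod_{(ij,\omega)\in G}\Lambda'_{t_it_j}(B(\omega))\;
\exp\Big(-\frac1n\sum_{i<j}\Lambda'_{t_it_j}(\R)\Big)
\end{equation}
is the probability of the binned graph, up to a factor that does not depend on the model. Define
\begin{equation}\label{eq:est}
(\hat q,\hat\theta)=\operatorname*{arg\,max}_{k\ge1,\ \theta'\in\Theta_n(k)}
\big[\log Z(\theta')-k^2\sqrt n\,\big].
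\end{equation}

\begin{theorem}\label{thm:select}
Let $\theta$ satisfy {\rm(A)} and have $q$ groups, of which $r$ are pairwise distinguishable. Then $r\le\hat q\le q$ w.h.p. If $r=q$, then also $d_{\mathcal B_j}(\hat\theta,\theta)\to0$ in probability for every fixed $j$.
\end{theorem}

The rest of this section proves the two theorems.

\subsection{A short list that separates all pairs}\label{sec:list}

Choose one $u<1$ that works for all distinguishable pairs, and let $m=\lfloor un\rfloor$. Suppose that the first $m$ nodes have labels $t$ and that we have given them colours $\sigma$. A further node of group $a$ sends edges to colour $\ell$ with intensity
\begin{equation}\label{eq:rates}
\lambda_a^\ell=\frac1n\sum_{i\le m:\ \sigma_i=\ell}\Lambda_{at_i}.
\end{equation}
We measure how well $\sigma$ separates two groups by
\[
\phi_{ab}(t,\sigma)=\sum_\ell\|\lambda_a^\ell-\lambda_b^\ell\|,
\]
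where $\|\cdot\|$ is the total variation norm. This quantity is bounded, changes by $O(1/n)$ when one label changes, and cannot decrease when the colouring is refined.

\begin{lemma}\label{lem:one}
If $a,b$ are distinguishable and $\sigma$ is drawn from the posterior~\eqref{eq:post}, then $\liminf_n\E\,\phi_{ab}(t^*,\sigma)>0$.
\end{lemma}

\begin{proof}
Write $f=f_{ab}$ and $\phi=\phi_{ab}$. Expand the square of the sum in~\eqref{eq:dist} and condition on $G_{m+1}$. Exchangeability of the nodes gives
\begin{align*}
\E\Big(\frac1n\sum_{i\in S}f(t_i^*)\Big)^2
&\le \E\big|\E[f(t_1^*)f(t_{m+1}^*)\mid G_{m+1}]\big|+O(1/n)\\
&\le C\,\E\big|\E[f(t_{m+1}^*)\mid G_{m+1},t_1^*]\big|+O(1/n).
\end{align*}
The last expectation is therefore bounded away from zero.

As a reference law for the edges of node $m+1$, take independent Poisson processes of intensity $\nu/n$ to each of the first $m$ nodes. Let $\Gamma_a^t$ be the density of these edges when node $m+1$ has label $a$ and the others have labels $t$. Let $\mu^1=\mu(\cdot\mid t_1=t_1^*)$ and $\Gamma_a=\int\Gamma_a^t\,d\mu^1(t)$. By Bayes' formula and the definition of $f$, the last expectation above equals $\E\|\Gamma_a-\Gamma_b\|_1$.

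For any label $a'$, the inner product under the reference law is
\[
(\Gamma_a^t,\Gamma_{a'}^\sigma)=\exp\Big(\frac1n\sum_{i\le m}\int(\kappa_{at_i}-1)(\kappa_{a'\sigma_i}-1)\,d\nu\Big).
\]
The exponent is bounded by $\nu(\R)$. Its values for $a$ and for $b$ differ by
$\sum_\ell\int(\kappa_{a'\ell}-1)\,d(\lambda_a^\ell-\lambda_b^\ell)$, which has modulus at most $\phi(t,\sigma)$. Taking $a'=a$ and $a'=b$ yields
\[
\|\Gamma_a-\Gamma_b\|_1^2\le\|\Gamma_a-\Gamma_b\|_2^2\le C\iint\phi\,d\mu^1d\mu^1 .
\]
Since $\mu^1$ is the conditional law of the first $m$ true labels given $(G_m,t_1^*)$, it follows that $\E\int\phi(t^*,\sigma)\,d\mu^1(\sigma)$ is bounded away from zero.

Finally, for $\gamma>0$, the event $\mu(t_1=t_1^*)<\gamma$ has probability at most $q\gamma$. Outside this event $\mu^1\le\mu/\gamma$. Hence
\[
\E\int\phi(t^*,\sigma)\,d\mu^1(\sigma)\le\gamma^{-1}\,\E\int\phi(t^*,\sigma)\,d\mu(\sigma)+Cq\gamma,
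\]
and a small fixed $\gamma$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:boost}
There is $\epsilon>0$ such that w.h.p., for every distinguishable pair,
\[
\mu\{\sigma:\phi_{ab}(t^*,\sigma)\ge\epsilon\}\ge e^{-Cn^{2/3}}.
\]
\end{lemma}

\begin{proof}
Let $F=\log\int\exp(n^{2/3}\phi_{ab}(t^*,\sigma))\,d\mu(\sigma)$. By Jensen's inequality and Lemma~\ref{lem:one}, $\E F\ge3\epsilon n^{2/3}$ for some $\epsilon>0$ and all large $n$. By~\eqref{eq:post} and (A), Lemma~\ref{lem:var} applies with $\zeta=2\max_{a,b}|\log\kappa_{ab}|$. Thus $F\ge2\epsilon n^{2/3}$ w.h.p. The claim follows from
\[
e^F\le e^{\epsilon n^{2/3}}+e^{Cn^{2/3}}\mu\{\phi_{ab}\ge\epsilon\}
\]
and a union bound over the pairs.
\end{proof}

Now draw one posterior sample for each pair of groups, independently, and regard the resulting tuple as a single colouring with $q^{q(q-1)/2}$ colours. Repeat this independently $\lceil\exp(n^{3/4})\rceil$ times, and call the result \emph{the list}. It is generated from $G_m$ and independent randomness. On the event of Lemma~\ref{lem:boost}, each member satisfies $\phi_{ab}\ge\epsilon$ for all distinguishable pairs with probability at least $\exp(-Cn^{2/3})$. So w.h.p.\ some member does.

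The span of the $\Lambda_{ab}$ is finite dimensional. We can therefore refine $\mathcal B$ so that $\sum_{B\in\mathcal B}|\alpha(B)|\ge\|\alpha\|/2$ for every signed measure $\alpha$ in it, by using the Hahn decompositions of a finite net of its unit sphere. Regard $\lambda_a=(\lambda_a^\ell(B))_{\ell,B}$ as a vector in $[0,\nu(\R)]^d$, where $d$ does not depend on $n$. Let $\mathcal K$ be the compact set of families $(\lambda_a)_{a\le q}$ of such vectors with
\[
\|\lambda_a-\lambda_b\|_1\ge\epsilon/2\qquad\text{for all distinguishable }a,b.
\]
We have shown that, under $P_\theta$, w.h.p.\ the list contains a colouring whose rates lie in $\mathcal K$.

\subsection{Counting the groups on held-out nodes}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Take disjoint sets $H_1,H_2$, each of $h=\lfloor(n-m)/2\rfloor$ nodes, outside the first $m$. Given a colouring, the \emph{signature} of a held-out node is the vector in $\mathbb N^d$ that counts its edges to the first $m$ nodes, by the colour of the endpoint and the cell of the weight.

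Let $p_\lambda$ be the product Poisson law with mean $\lambda$, and put $p_\lambda=0$ if a coordinate of $\lambda$ is infinite. Then $p_\lambda(x)$ is continuous on $[0,\infty]^d$. Let $X=\{x\in\mathbb N^d:\|x\|_1<2q\}$. For at most $2q$ distinct finite vectors $\lambda$, the restrictions of the $p_\lambda$ to $X$ are linearly independent. Indeed, $p_\lambda(x)$ is the monomial $\lambda^x$ up to nonzero row and column factors, and some polynomial of degree less than $2q$ vanishes at all of the points except any prescribed one.

We use two observable statistics, indexed by $x,y\in X$. The first, $A_x$, is the fraction of $H_1$ with signature $x$. The second, $W^B_{xy}$, is $n/h^2$ times the number of edges with weight in $B$ that join a node of $H_1$ with signature $x$ to a node of $H_2$ with signature $y$.

\emph{The test.} Fix $\gamma>0$. Let $T_n$ be the event that, for some colouring in the list and some $\lambda\in\mathcal K$,
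\begin{equation}\label{eq:test}
|A-V\mathbf 1|\le\gamma,\qquad |W^B-V\Lambda(B)V^{\mathsf T}|\le\gamma\quad(B\in\mathcal B)
\end{equation}
entrywise, where $V_{xa}=\pi_ap_{\lambda_a}(x)$.

\emph{Typical colourings.} Let $G$ come from any model $\theta'$ with at most $q$ groups. The list is still generated by~\eqref{eq:post}, with the parameters of $\theta$. Condition on $G_m$, the list and the labels of the first $m$ nodes. Fix a colouring in the list, and let $\lambda'_a$ be its rates~\eqref{eq:rates} under $\theta'$. The pairs (label, signature) of the held-out nodes are then independent, with law $\pi'_ap_{\lambda'_a}(x)$.

Let $U^k_{xa}$ be the fraction of $H_k$ with signature $x$ and label $a$, so that $A=U^1\mathbf 1$. Given also the held-out labels and signatures, $(h^2/n)W^B_{xy}$ is Poisson with mean $(h^2/n)M^B_{xy}$, where
\[
M^B=U^1\Lambda'(B)(U^2)^{\mathsf T}.
\]
Call the colouring \emph{typical} if, for all indices,
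\begin{equation}\label{eq:typ}
|U^k_{xa}-\pi'_ap_{\lambda'_a}(x)|\le\gamma,\qquad
\Big|\sqrt{W^B_{xy}}-\sqrt{M^B_{xy}}\Big|\le\gamma .
\end{equation}
Hoeffding's inequality controls the first condition. For the second, the Chernoff bound gives $P(|\sqrt Y-\sqrt{\E Y}|\ge z)\le2e^{-z^2}$ for every Poisson variable $Y$. Neither bound depends on $\theta'$, and the list has $e^{o(n)}$ members. So there is $\delta>0$, depending on $\gamma$ but not on $\theta'$, such that for large $n$ all members are typical with probability at least $1-e^{-\delta n}$.

Apply this to $\theta'=\theta$, with a smaller tolerance in~\eqref{eq:typ}. The colouring found in Sec.~\ref{sec:list} then satisfies~\eqref{eq:test}, so $P_\theta(T_n)\to1$.

\emph{Wrong models.} It remains to show that, for small $\gamma$, conditions~\eqref{eq:test} and~\eqref{eq:typ} cannot both hold when $\theta'$ is wrong. Suppose they do along a sequence $\gamma\to0$. Pass to a subsequence on which the number $q'$ of groups is constant and $\pi'$, $\lambda'_a\in[0,\infty]^d$ and $\lambda\in\mathcal K$ converge. The limits satisfy
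\[
\sum_{a\le q'}\pi'_ap_{\lambda'_a}=\sum_{a\le q}\pi_ap_{\lambda_a}\qquad\text{on }X.
\]
By linear independence, the measures $\sum_a\pi'_a\delta_{\lambda'_a}$ and $\sum_a\pi_a\delta_{\lambda_a}$ agree on $[0,\infty)^d$. The second has at least $r$ atoms, so $q'\ge r$.

If $r=q$, then $q'=q$, and after relabeling the limits satisfy $\pi'=\pi$ and $\lambda'=\lambda$. Both $U^k$ converge to the limiting matrix $V$, which has full column rank, and $M^B\to V\Lambda(B)V^{\mathsf T}$. Multiplying by the left inverses of the $U^k$ gives $\Lambda'(B)\to\Lambda(B)$. Thus $d_{\mathcal B}(\theta,\theta')\to0$, for the refined partition and hence for the original one. In either case the models $\theta'$ are eventually not wrong, a contradiction.

The bound on relative entropy follows by data processing applied to the indicator of $T_n$.
\end{proof}

\subsection{Consistency of the free energy criterion}

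\begin{proof}[Proof of Theorem~\ref{thm:select}]
We have $\log|\Theta_n(k)|\le4k^2n^{1/4}\log n$. Round each $\Lambda_{ab}(B)$ up to a positive multiple of $1/n$, and round $\pi$ with error at most $1/n$. This gives a candidate in $\Theta_n(q)$. Its partition function is at least $\exp(-n^{1/4}-C)Z(\theta)$, as one sees term by term. Hence
\begin{equation}\label{eq:basic}
\log\frac{Z(\hat\theta)}{Z(\theta)}\ge(\hat q^2-q^2)\sqrt n-n^{1/4}-C.
\end{equation}

Each ratio $Z(\theta')/Z(\theta)$ has mean at most one. For $k>q$ we have $k^2-q^2\ge k^2/(q+1)$, so Markov's inequality gives
\[
P_\theta(\hat q>q)\le\sum_{k>q}\exp\Big(4k^2n^{1/4}\log n-\frac{k^2\sqrt n}{q+1}+n^{1/4}+C\Big)\to0.
\]

To use Theorem~\ref{thm:sep}, extend each candidate to real weights by spreading its mass within each bin according to $\nu$, and arbitrarily on $\nu$-null bins. Let $\theta^\circ$ be the same extension of the binned true model. Its densities $\kappa^\circ_{ab}$ are the bin averages of $\kappa_{ab}$, and $Z(\theta')/Z(\theta)$ is the likelihood ratio of $P_{\theta'}$ to $P_{\theta^\circ}$. Conditioning on the labels and using bounded martingale convergence, we get
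\[
D(P_\theta\Vert P_{\theta^\circ})\le\frac n2\max_{a,b}\int\big(\kappa_{ab}\log\kappa_{ab}-\kappa^\circ_{ab}\log\kappa^\circ_{ab}\big)d\nu=o(n).
\]
Take $T_n$ and $\delta$ from Theorem~\ref{thm:sep}, for a fixed $\mathcal B_j$ and $\epsilon_0$. The positive part of a log-likelihood ratio has mean at most the relative entropy plus one. So the event $E_n=\{dP_\theta/dP_{\theta^\circ}\le e^{\delta n/2}\}$ holds w.h.p. For each wrong candidate, \eqref{eq:basic} now gives
\[
P_\theta(T_n\cap E_n\cap\{\hat\theta=\theta'\})\le e^{\delta n/2+o(n)}P_{\theta'}(T_n)\le e^{-\delta n/2+o(n)}.
\]
There are $e^{o(n)}$ wrong candidates, so w.h.p.\ none is selected.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{The threshold for counting groups in the mixture model}

Consider the model of~\cite{HLM,Saade} that is used in~\cite{SLZ}, here with independent uniform labels. There are $q\ge2$ groups and on average $c$ measurements per item. A weight has law $\Pin$ inside a group and $\Pout\neq\Pin$ between groups. Write
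\[
\bar P=\frac{\Pin+(q-1)\Pout}{q},\qquad s=\frac{d(\Pin-\Pout)}{q\,d\bar P},\qquad \xi_{ab}=q\delta_{ab}-1,
\]
and let $\langle\cdot\rangle$ denote the average under $\bar P$. Then $\Lambda_{ab}=c(1+s\xi_{ab})\bar P$, and the Kesten--Stigum threshold is $c^*=1/\langle s^2\rangle$. The proof of Theorem~\ref{thm:sharp} uses only this form of $\Lambda$. It therefore also covers the unweighted planted partition model, in which $s$ is constant.

For a partition $t$, let $N_{a\ell}$ be the fraction of nodes with $t_i^*=a$ and $t_i=\ell$. Put $J=\xi/q$ and
\[
R(t)=\frac1{n^2}\sum_{i,j}\xi_{t_it_j}\xi_{t_i^*t_j^*}=q^2\|JNJ\|_F^2.
\]
The overlap $\mathcal O$ of~\cite{SLZ} is $q/(q-1)$ times the largest sum of the entries of $JNJ$ along a permutation. This matrix has zero row and column sums. By Birkhoff's theorem and the Cauchy--Schwarz inequality, $\mathcal O$ therefore lies between two positive multiples of $\sqrt R$. The information-theoretic threshold is
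\[
\cd=\inf\{c:\ \text{some estimator, given the model, has }\textstyle\liminf_n\E\,\mathcal O>0\}.
\]
Finally, let $\psi(x)=(1+x)\log(1+x)-x$ and $I=q^{-2}\sum_{a,b}\langle\psi(s\xi_{ab})\rangle$. Let $P_0$ be the one-group model with intensity $c\bar P$.

\begin{theorem}\label{thm:sharp}
Assume that the mixture model satisfies {\rm(A)}.
\begin{enumerate}
\item[(i)] If $c>\cd$, then $\hat q=q$ w.h.p., and $\hat\theta$ is consistent in the sense of Theorem~\ref{thm:select}.
\item[(ii)] If $c<\cd$, there is a sequence of sizes along which every rule that reports one group w.h.p.\ under $P_0$ also does so under the mixture model.
\item[(iii)] $\cd\le\min\{c^*,\,2\log q/I\}$.
\end{enumerate}
\end{theorem}

Part (i) is the new statement. Parts (ii) and (iii) adapt arguments of~\cite{MSS} and~\cite{BMNN} to general weights, and we include them to make the sharpness self-contained.

For a function $g$ with values in $(-1/(q-1),1)$, let $P_g$ be the model in which $g$ replaces $s$. Its likelihood ratio with respect to $P_0$ is
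\begin{equation}\label{eq:w}
L_g=q^{-n}\sum_tw_g(t),\qquad
w_g(t)=\prod_{(ij,\omega)\in G}\big(1+g(\omega)\xi_{t_it_j}\big)\exp\Big(-\frac{c\langle g\rangle}{n}\sum_{i<j}\xi_{t_it_j}\Big).
\end{equation}
If $\langle sg\rangle\ge0$, the exponential formula for Poisson processes gives
\begin{equation}\label{eq:first}
\E_s[w_g(t)\mid t^*]=\exp\Big(\frac{c\langle sg\rangle}{n}\sum_{i<j}\xi_{t_it_j}\xi_{t^*_it^*_j}\Big)\le\exp\Big(\frac n2c\langle sg\rangle R(t)\Big).
\end{equation}

\begin{lemma}\label{lem:ret}
Suppose that $\langle sg\rangle>0$, that all $\log(1+g\xi_{ab})$ are in $L^2(\bar P)$, and that $\E_s\log L_g\ge\delta n$ for some $\delta>0$ and all large $n$. Then, under $P_s$, a partition drawn with probability proportional to $w_g$ has $R\ge\delta/(c\langle sg\rangle)$ w.h.p.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:var}, $L_g\ge e^{3\delta n/4}$ w.h.p. By~\eqref{eq:first}, the partitions with smaller $R$ contribute at most $e^{\delta n/2}$ to $L_g$ in expectation. Markov's inequality finishes the proof.
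\end{proof}

The next lemma is derived in Appendix~\ref{app:ks}.

\begin{lemma}\label{lem:ks}
If $c\langle g^2\rangle>1$, then $\liminf_nD(P_g\Vert P_0)/n>0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) Choose $c'<c$ at which some estimator has positive overlap, and $u<1$ with $uc>c'$. Thinning the edges of $G_m$ produces a sample of the model with $m$ nodes and parameter $c'$. Apply the estimator to this sample. Since $\E\|JNJ\|_F$ is bounded away from zero, so is $\E|N_{a\ell}-N_{b\ell}|$ for some $a,b,\ell$, which may depend on $n$. Permuting the true labels does not change their joint law with $G$, so this expectation is the same for all $a\ne b$. The estimated class $\ell$ therefore satisfies~\eqref{eq:dist} for every pair, and Theorem~\ref{thm:select} applies with $r=q$.

(iii) The chain rule for relative entropy gives $D(P_s\Vert P_0)\ge(n-1)cI/2-n\log q$. With Lemma~\ref{lem:ks}, this shows that $D(P_s\Vert P_0)=\E_s\log L_s$ is extensive whenever $c$ exceeds the stated minimum. By Lemma~\ref{lem:ret}, a posterior sample then has positive overlap.

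(ii) A posterior sample is an estimator, so along some sequence of sizes it has $R\to0$ in probability. Its labels, like the true ones, are marginally independent and uniform. Hence $\chi^2:=q^2\sum_{a,\ell}(N_{a\ell}-q^{-2})^2$ also tends to zero in probability.

Let $L^\epsilon$ be the part of $L_s$ that comes from partitions with $\chi^2\le\epsilon$. Then $L^\epsilon/L_s\to1$ in probability. Since $R\le\chi^2$, Eq.~\eqref{eq:first} gives
\[
\E_sL^\epsilon\le\E\big[\mathbf 1\{\chi^2\le\epsilon\}\,e^{n(c/c^*)\chi^2/2}\big],
\]
where $t$ and $t^*$ are independent and uniform on the right. By (iii) we can fix $\alpha\in(c/c^*,1)$. If $\epsilon$ is small, Stirling's formula bounds the probability of each $N$ with $\chi^2\le\epsilon$ by $Cn^{-(q^2-1)/2}e^{-\alpha n\chi^2/2}$. The right side is then at most a bounded Gaussian sum. So $L_s$ is tight under $P_s$ along the sequence. The claim follows from $P_s(E)\le KP_0(E)+P_s(L_s>K)$, valid for every event $E$ and every $K$.
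\end{proof}

For example, let $\Pin$ and $\Pout$ be Gaussian with unit variance and means $\pm\rho$, where $\rho>0$ is fixed. Then $qI\ge D(\Pin\Vert\bar P)\ge2\rho^2-o(1)$ as $q\to\infty$, so
\[
\cd\le(1+o(1))\frac{q\log q}{\rho^2},\qquad\text{whereas}\qquad c^*\ge\frac{q(q-1)}{e^{4\rho^2}-1}.
\]
Between these two densities the informative non-backtracking eigenvalues do not leave the bulk~\cite{SM}, yet~\eqref{eq:est} finds $q$ exactly.

\subsection{Retrieval at the spin-glass temperature}

Keep the Gaussian weights and let
\[
\eta_\beta(\omega)=\frac{e^{\beta\omega}-1}{e^{\beta\omega}+q-1}.
\]
The inverse temperature $\beta^*$ of~\cite{SLZ} solves $c\langle\eta_{\beta^*}^2\rangle=1$. For $g=\eta_\beta$, the weights~\eqref{eq:w} define the Potts measure
\begin{equation}\label{eq:potts}
\mu_\beta(t)\propto\exp\Big(\beta\sum_{(ij,\omega)\in G}\omega\,\delta_{t_it_j}-\frac{cq\langle\eta_\beta\rangle}{n}\sum_{i<j}\delta_{t_it_j}\Big).
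\end{equation}
The mean-field coefficient agrees with the one in~\cite{SLZ} only to first order in $\beta$. Ours is normalized so that $L_{\eta_\beta}$ has mean one under $P_0$, and so $\log L_{\eta_\beta}\le\log n$ w.h.p.\ on pure noise.

\begin{theorem}\label{thm:beta}
Consider the Gaussian mixture with any $q\ge2$. Suppose that $0<\beta\le2\rho$ and $c\langle s\eta_\beta\rangle>1$. Then there is $\delta>0$ such that w.h.p.\ $\log L_{\eta_\beta}\ge\delta n$ and a sample from~\eqref{eq:potts} has overlap at least $\delta$. The hypotheses hold at $\beta=\beta^*$ for every $c>c^*$.
\end{theorem}

\begin{proof}
Write $\eta=\eta_\beta$. For these weights $s=\eta_{2\rho}$, so $\varrho=\sqrt{\eta/s}$ lies in $[0,1]$ almost everywhere. Obtain $G'$ from $G$ by keeping each edge with probability $\varrho(\omega)$ and adding independent edges with intensity $c(1-\varrho)\bar P/n$ on every pair. This Markov kernel is reversible for $P_0$ and sends $P_g$ to $P_{\varrho g}$.

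Take $g=\varrho s$, so that the kernel sends $P_s$ to $P_g$ and $P_g$ to $P_\eta$. Reversibility gives $L_\eta(G)=\E[L_g(G')\mid G]$. By Jensen's inequality,
\[
\E_s\log L_\eta(G)\ge\E_s\log L_g(G')=D(P_g\Vert P_0).
\]
Since $g^2=s\eta$, the right side is extensive by Lemma~\ref{lem:ks}. Lemmas~\ref{lem:var} and~\ref{lem:ret} give the two conclusions.

For $\omega\neq0$, $|\eta_\beta(\omega)|$ increases strictly with $\beta$. If $c\langle s^2\rangle>1$, it follows that $0<\beta^*<2\rho$ and $c\langle s\eta_{\beta^*}\rangle>c\langle\eta_{\beta^*}^2\rangle=1$.
\end{proof}

\section{Conclusions and discussion}\label{sec:con}

Under (A), a sparse weighted block model can be learned from one sample as soon as its groups are pairwise distinguishable, however small the advantage over chance. In the symmetric model there is thus no interval of densities in which groups are detectable but their number is not. This achieves the statistical aim of~\cite{SLZ}. Our criterion is a free energy in which the weight distributions are fitted too, and we make no claim about their retrieval-weight rule.

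Three questions remain open. First, when only some pairs of groups are distinguishable, we obtain only $r\le\hat q\le q$. We expect that merging indistinguishable groups changes the law of the network by $o(n)$ in relative entropy, but we have not proved it. Second, assumption (A) excludes hard constraints such as planted colourings; in Sec.~\ref{sec:method} it serves to control the effect of one edge on the posterior. Third, our results concern partition functions and Gibbs measures. They do not show that belief propagation converges, and no efficient algorithm is expected between $\cd$ and $c^*$~\cite{Decelle}.

\appendix

\section{Deriving the variance bound}\label{app:var}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
On each pair, place an independent Poisson process of proposed edges with intensity $\nu/n$, and give each proposal a uniform mark in $[0,1]$. Accept a proposal if its mark is at most $\kappa_{t_i^*t_j^*}(\omega)$. This expresses $F$ as a function of independent labels and independent processes.

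Resampling the process on one pair changes $F$ by at most the sum of $\zeta$ over the old and new proposals. This sum has mean square $O(1/n)$. Resampling one label changes $F$ by at most $C$ plus the sum of $\zeta$ over the proposals at that node, which has mean square $O(1)$. The Efron--Stein inequality gives $\operatorname{Var}F=O(n)$.
\end{proof}

\section{Extensive relative entropy above the Kesten--Stigum threshold}\label{app:ks}

We use the robustness of the Kesten--Stigum census to erasures; compare~\cite{JM}.

\begin{proof}[Proof of Lemma~\ref{lem:ks}]
Let $Y$ reveal each label independently with probability $\epsilon$. The mutual information between $Y$ and $G$ is at most $\epsilon n\log q$, so
\[
D(P_g\Vert P_0)\ge\E\,D(P_g(\cdot\mid Y)\Vert P_0)-\epsilon n\log q.
\]
Give the edges independent uniform arrival times in $[0,1]$. Let $K_\tau$ be the conditional mean of $\xi_{t_1^*t_2^*}$ given $Y$ and the edges that arrive before time $\tau$. The conditional intensity of new edges on the pair $12$ is $c(1+gK_\tau)\bar P/n$. The formula for the relative entropy of point processes, together with $\psi(x)\ge x^2/(2q)$ on $[-1,q-1]$, gives
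\begin{equation}\label{eq:chain}
\E\,D(P_g(\cdot\mid Y)\Vert P_0)=\frac{c(n-1)}2\int_0^1\E\langle\psi(gK_\tau)\rangle\,d\tau
\ge\frac{c(n-1)\langle g^2\rangle}{4q}\int_0^1\E K_\tau^2\,d\tau .
\end{equation}

Fix $\alpha_0\in(1,c\langle g^2\rangle)$ and a time $\tau$ with $\alpha=\tau c\langle g^2\rangle\ge\alpha_0$. At this time the neighbourhoods of nodes $1$ and $2$ converge locally to two independent labelled Poisson trees. Choose vectors $e_a\in\R^{q-1}$ with $e_a\cdot e_b=\xi_{ab}$. For a node with label $a$, put $M_0=e_a/\epsilon$ if its label is revealed and $M_0=0$ otherwise. Define recursively
\[
M_{j+1}=\alpha^{-1}\sum_{\text{children }v}g(\omega_v)M_j^{(v)}.
\]
We have $\sum_be_b=0$ and $q^{-1}\sum_b\xi_{ab}e_b=e_a$. The mean and variance formulas for compound Poisson sums therefore give
\[
\E[M_j\mid\text{root label }a]=e_a,\qquad \E|M_{j+1}|^2=q-1+\alpha^{-1}\E|M_j|^2 .
\]
So $\E|M_j|^2\le C_0:=q\alpha_0/(\alpha_0-1)$ for large $j$, and $C_0$ does not depend on $\epsilon$.

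For the two trees, $\E[\xi_{t_1^*t_2^*}\,M_j\cdot M'_j]=q-1$ and $\E(M_j\cdot M'_j)^2\le C_0^2$. Bounded truncations of $M_j\cdot M_j'$ are local functions of the data that define $K_\tau$. Local convergence and the Cauchy--Schwarz inequality give $\liminf_n\E K_\tau^2\ge(q-1)^2/C_0^2$. By Fatou's lemma, the right side of~\eqref{eq:chain} is at least $(\delta-o(1))n$, with $\delta>0$ independent of $\epsilon$. Taking $\epsilon$ small completes the proof.
\end{proof}

\end{document}
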